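# Backpropagation attains the global optimum, and the optimum is a ridgelet transform plus a finite measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that gradient flow on all parameters of a shallow neural network, started from hidden parameters spread according to the Lebesgue measure, converges exponentially to a global minimum for every square-integrable target. The trained parameter distribution is a ridgelet transform plus a finite measure, and to leading order the hidden parameters climb the intensity of the ridgelet spectrum. The results hold in every input dimension $m$, for a class of smooth self-admissible activations with at most $m$ vanishing moments. Convergence needs no noise, regularization or smallness assumption. The key is a lower bound, with a sharp exponent, for the ridgelet transform evaluated at arbitrarily displaced parameters.

## 1 Introduction

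Backpropagation (BP) moves the hidden parameters of a network, and this makes the training problem non-convex. Existing guarantees for wide networks deal with this in several ways. Lazy training keeps the hidden parameters almost fixed (Jacot et al., 2018; Chizat et al., 2019). Mean-field theory lets them move, but its global optimality theorems assume some form of convergence (Chizat and Bach, 2018; Wojtowytsch, 2020; Petit et al., 2026). Convergence has been proved with added noise (Mei et al., 2018; Nitanda et al., 2022), for linearly independent inputs (Chen et al., 2022), and in a two-timescale limit (Barboni et al., 2025). For the plain flow and an infinite dimensional class of targets, Chizat et al. (2026) obtain polynomial rates for ReLU networks that start close to a smooth target.

We ask both whether BP reaches a global optimum and which optimum it selects. The second question comes from Sonoda et al. (2018). They plotted the parameters of trained networks and found that the points gather where the ridgelet spectrum

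$$R[f](a,b)=\int f(x)\,\rho(a\cdot x-b)\,dx$$

of the target is intense. Their theorem expresses the optimal *output* parameters as a modified ridgelet transform, with the distribution of hidden parameters held fixed. Sonoda et al. (2021) treat finite networks with periodic activations, assuming that the hidden parameters are asymptotically uniform. Neither theorem follows the hidden parameters as they move.

We work in the classic setting of Sonoda et al. (2018), where the base measure is $da\,db$, and we train all parameters simultaneously. For every $f\in L^2$, the loss and the parameters converge exponentially. The limiting parameter distribution is

$$\gamma_\infty=R\big[f-S[\nu]\big]\,da\,db+\nu ,$$

where $\nu$ is a finite signed measure and $S[\nu]$ is the network that it represents. The ridgelet term has infinite total variation unless it vanishes, and $S[\nu]$ is Hölder continuous however rough $f$ is. To our knowledge, neither the convergence nor the description of the limit was known outside the lazy regime.

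The proof rests on an inequality that does not involve training. If the hidden parameters are displaced by any field of $L^2$ norm $\ell$, the Plancherel formula for $R$ survives as a lower bound, with a constant of order $(1+\ell)^{-\beta}$. We determine $\beta$, and the fact that $\beta\le1$ forces every training trajectory to have finite length.

## 2 Preliminaries

### 2.1 Mathematical Notation

Let $\Omega\subset\mathbb R^m$ be bounded, open and nonempty. Functions on $\Omega$ are real and are extended by zero. We put $d=m+1$ and $w=(a,b)\in\mathbb R^d$. The Fourier transform is $\widehat\varphi(\xi)=\int\varphi(x)e^{-ix\cdot\xi}dx$.

The norms $\|\cdot\|_q$ refer to the Lebesgue measure, and $\|\cdot\|=\|\cdot\|_2$. We write $A\lesssim B$ for $A\le CB$. Unless stated otherwise, constants depend only on $m$, $\Omega$, the activation and the data density.

### 2.2 Problem Settings

**Activation Function.** Fix $k>0$ and $\vartheta\in\mathbb R$. Let $D^k$ be the Fourier multiplier with symbol $s_k(\zeta)=|\zeta|^ke^{i\vartheta\operatorname{sgn}\zeta}$. For an integer $k$ and $\vartheta=k\pi/2$, this is the $k$-th derivative. We assume that

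$$\sigma=D^k\psi,\qquad \psi\text{ a real Schwartz function},\qquad \int\psi\neq0,\qquad \frac{m-1}2<k\le m. \tag{1}$$

The lower bound on $k$ says that $\sigma$ is self-admissible. We normalize it so that

$$(2\pi)^{m-1}\int|\widehat\sigma(\zeta)|^2|\zeta|^{-m}d\zeta=1. \tag{2}$$

Two exponents will recur:

$$\alpha=2k+1-m,\qquad \beta=\frac{\alpha}{m+1}.$$

The range of $k$ in (1) is the range $0<\beta\le1$.

**Cost Function.** The data have a density $\mu$ on $\Omega$ with $0<\mu_-\le\mu\le\mu_+<\infty$. Its total mass need not be one. For a target $f\in L^2(\Omega)$, the cost of a network $g$ is $\frac12\int_\Omega|f-g|^2\mu\,dx$.

### 2.3 Ridgelet Transform

Let $\varphi\in L^2(\Omega)$, and let $\rho$ be real with $\widehat\rho\in L^1\cap L^2$. The ridgelet transform (Murata, 1996; Candès, 1998) is

$$R_\rho[\varphi](a,b)=\int\varphi(x)\rho(a\cdot x-b)\,dx=\frac1{2\pi}\int\widehat\varphi(\zeta a)\overline{\widehat\rho(\zeta)}e^{i\zeta b}d\zeta. \tag{3}$$

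Suppose that $\overline{\widehat\rho_1}\,\widehat\rho_2\ge0$. Parseval's identity in $b$ and the substitution $\xi=\zeta a$ give, for $s\ge0$,

$$\int_{|a|\ge s}R_{\rho_1}[\varphi]R_{\rho_2}[\varphi]\,dw=\frac1{2\pi}\int|\widehat\varphi(\xi)|^2\int_{s|\zeta|\le|\xi|}\frac{\overline{\widehat\rho_1(\zeta)}\widehat\rho_2(\zeta)}{|\zeta|^m}\,d\zeta\,d\xi. \tag{4}$$

We write $R=R_\sigma$. By (2) and (4), $R$ is an isometry from $L^2(\Omega)$ into $L^2(\mathbb R^d)$. All derivatives of $\sigma$ lie in $L^2\cap L^\infty$, so the Cauchy–Schwarz inequality gives

$$|\nabla^nR[\varphi](a,b)|\le C_n(1+|a|)^{-1/2}\|\varphi\|,\qquad n\ge0. \tag{5}$$

The same bound holds for $R_{D^kh}$ with any real Schwartz function $h$.

### 2.4 Integral Representation of Neural Network

We label each neuron by a point $w\in\mathbb R^d$. The neuron has hidden parameter $\Phi(w)=w+v(w)$ and output parameter $c(w)$. The trainable object is

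$$\theta=(v,c)\in X:=(L^2\cap L^\infty)(\mathbb R^d;\mathbb R^{d+1}).$$

The network $g_\theta\in L^2(\Omega)$ is defined by

$$\langle g_\theta,\varphi\rangle=\int c(w)\,R[\varphi](\Phi(w))\,dw,\qquad\varphi\in L^2(\Omega). \tag{6}$$

Equivalently, it is the $L^2(\Omega)$ limit of $\int_{|w|\le A}c(w)\,\sigma(\Phi(w)\cdot(x,-1))\,dw$ as $A\to\infty$.

Its *parameter distribution* is the push-forward $\gamma_\theta=\Phi_\#(c\,dw)$. This locally finite signed measure is the scatter plot of the hidden parameters, weighted by the output parameters. For a finite signed measure $\nu$, we write $S[\nu](x)=\int\sigma(a\cdot x-b)\,d\nu(a,b)$.

### 2.5 BP in the Function Space

Let $L(\theta)=\frac12\int_\Omega|f-g_\theta|^2\mu\,dx$. Its $L^2$ gradient flow, which we call the *BP flow*, is

$$\dot v_t=c_t\,(\nabla u_t)\circ\Phi_t,\qquad \dot c_t=u_t\circ\Phi_t,\qquad u_t=R[r_t],\qquad r_t=\mu\,(f-g_{\theta_t}). \tag{7}$$

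These are the usual mean-field equations, with the Lebesgue measure as the initial distribution of hidden parameters when $v_0=0$.

### 2.6 Main Problem

Does (7) converge to a global minimum for every $f$? If so, how is the limit of $\gamma_{\theta_t}$ related to $R[f]$?

## 3 Details on Motivating Examples

**Activations.** Up to normalization, (1) covers every real Schwartz function with exactly $k$ vanishing moments, where $m/2\le k\le m$. Examples are the $k$-th derivative of a Gaussian, the $(k+1)$-st finite difference of $\tanh$, and the $(k+2)$-nd finite difference of softplus. Thus $\tanh(z+1)-2\tanh z+\tanh(z-1)$ is allowed for $m=1,2$, and the Mexican hat for $m=2,3,4$. Plain $\tanh$ and ReLU are not covered, because the integral in (2) diverges for them.

**Frozen Hidden Parameters.** Hold $v=0$ and start from $c=0$. Since $R$ is an isometry, $\dot g=r$. Hence $r_t=\mu e^{-t\mu}f$ and $c_\infty=R[\int_0^\infty r_t\,dt]=R[f]$. This is the dynamical counterpart of the theorem of Sonoda et al. (2018).

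**Output Scale.** Multiplying the network output by $s>0$ amounts to replacing $f$ by $f/s$ and rescaling time. Lazy training takes $s$ large, so it corresponds to small targets. A theorem for all $f$ covers every output scale.

## 4 Theory

The proofs are collected in Appendix B.

### 4.1 Integral Representation of Neural Network

**Proposition 4.1.** *For every $\theta_0\in X$, equation (7) has a unique solution in $C^1([0,\infty);X)$, and $\frac d{dt}L(\theta_t)=-\|\dot\theta_t\|^2$.*

### 4.2 Ridgelet Transform

The following quantity measures how much of the Plancherel formula can be lost by moving the neurons:

$$\kappa(\ell)=\inf\Big\{\big\|R[\varphi]\circ(\mathrm{id}+v)\big\|\ :\ \varphi\in L^2(\Omega),\ \|\varphi\|=1,\ \|v\|\le\ell\Big\}.$$

The field $v$ is only measurable, and it may depend on $\varphi$. It may empty a region, merge neurons, or send them to zeros of $R[\varphi]$.

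**Theorem 4.2.**

1. *Under (1), there is $\kappa_0>0$ such that $\kappa(\ell)\ge\kappa_0(1+\ell)^{-\beta}$ for all $\ell\ge0$.*
2. *For every $k>(m-1)/2$, including $k>m$, and every $\varepsilon>0$, we have $\kappa(\ell)\le C_\varepsilon(1+\ell)^{-\beta+\varepsilon}$.*

*In particular, $\int_0^\infty\kappa(\ell)\,d\ell=\infty$ if and only if $k\le m$.*

Part 1 is an uncertainty principle in the spirit of Amrein and Berthier (1977), with displacement in place of deletion of a set. The divergence of $\int\kappa$ is the condition that appears in the global inverse function theorem of Hadamard (1906).

### 4.3 Main Result

**Theorem 4.3 (global convergence).** *Let $f\in L^2(\Omega)$ and $\theta_0=(v_0,c_0)\in X$. Define $\ell_*<\infty$ and $\kappa_*>0$ by*

$$\int_{\|v_0\|}^{\ell_*}\kappa_0(1+\ell)^{-\beta}d\ell=\sqrt{2L(\theta_0)/\mu_-},\qquad\kappa_*=\kappa_0(1+\ell_*)^{-\beta}.$$

*The BP flow converges in $X$ to a point $\theta_\infty$ with $g_{\theta_\infty}=f$, and*

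$$L(\theta_t)\le e^{-2\mu_-\kappa_*^2t}L(\theta_0),\qquad\|\theta_t-\theta_\infty\|\le\kappa_*^{-1}\sqrt{2L(\theta_t)/\mu_-}.$$

*In particular, every critical point of $L$ is a global minimum.*

For $\theta_0=0$ and $k<m$, this gives $\kappa_*\gtrsim(1+\|f\|)^{-\alpha/(2m-2k)}$. For $k=m$, it gives $\kappa_*\gtrsim e^{-C\|f\|}$.

The next theorem describes the minimum that BP selects. Write $\theta_\infty=(v_\infty,c_\infty)$ and $\gamma_\infty=\gamma_{\theta_\infty}$.

**Theorem 4.4 (shape of the optimum).** *Let $f\in L^2(\Omega)$ and $\theta_0=0$. There is a unique pair of a function $F\in L^2(\Omega)$ and a finite signed measure $\nu$ such that*

$$\gamma_\infty=R[F]\,dw+\nu .$$

*This pair has the following properties.*

1. *$F=f-S[\nu]$ on $\Omega$, and $R[F]\notin L^1$ unless $F=0$.*
2. *Outside a compact set, $\nu$ has a density in $L^{2/3}$. Moreover $\int(1+|a|)^{1/2}d|\nu|<\infty$, so $S[\nu]$ is Hölder continuous of order $1/2$.*
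3. *As $|a|\to\infty$, uniformly in $b$, we have $c_\infty=R[F]+O(|a|^{-3/2})$ and $v_\infty=O(|a|^{-1})$.*

**Square Wave.** Sonoda et al. (2018) observed that discontinuities of the target appear as lines in the trained parameters. In our setting, such lines follow from Theorem 4.4. Let $m=1$ and $\sigma=\psi'$, and let $f$ be piecewise Lipschitz with a jump of height $j$ at $x_0\in\Omega$. Parts 1 and 2 give $F(x_0+y)=\text{const}+j\,1_{y>0}+O(|y|^{1/2})$. Since $\int\psi'=0$, part 3 yields, for fixed $s$ and $a\to+\infty$,

$$c_\infty(a,ax_0+s)=-j\,\psi(-s)\,a^{-1}+O(a^{-3/2}).$$

Thus the output parameters have order $a^{-1}$ precisely along the lines that correspond to jumps.

**Where Do the Hidden Parameters Go?** For uniform data and a spectrum that is small in $L^6$, the displacement is explicit.

**Theorem 4.5.** *Let $\mu\equiv1$ and $\theta_0=0$. There is $\eta_0>0$ such that, if $\eta:=\|R[f]\|_6\le\eta_0$, then*

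$$\|c_\infty-R[f]\|\lesssim\eta^3,\qquad\Big\|v_\infty-\tfrac14\nabla\big(R[f]^2\big)\Big\|\lesssim\eta^4,$$

$$\langle S[\nu],f\rangle=\tfrac23\big\|R[f]\,\nabla R[f]\big\|^2+O(\eta^6).$$

The second estimate says that neurons move up the gradient of the spectral intensity. The third shows that $\nu\ne0$ for all sufficiently small nonzero multiples of any nonzero target. Hence the exact identity $\gamma_\infty=R[f]\,dw$ is false for BP, and the correction in Theorem 4.4 is needed.

**Finite Networks.** Let cubes $Q_n$ increase to $\mathbb R^d$. Divide $Q_n$ into $p_n$ cells of equal volume $\Delta_n$ and diameter at most $h_n$, where $h_n^2|Q_n|\to0$. Consider

$$g^n(x)=\Delta_n\sum_{j=1}^{p_n}c_j\,\sigma(a_j\cdot x-b_j).$$

Start $w_j=(a_j,b_j)$ anywhere in the $j$-th cell, and start $c_j$ at zero. Train all parameters by gradient flow with learning rate $\Delta_n^{-1}$, and let $L_n(t)$ be the cost at time $t$.

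**Corollary 4.6.** *We have $L_n(t)\to0$ as $n,t\to\infty$ jointly. For every compactly supported Lipschitz function $h$,*

$$\lim_{t\to\infty}\lim_{n\to\infty}\Delta_n\sum_{j}c_j(t)\,h(w_j(t))=\int h\,R[F]\,dw+\int h\,d\nu .$$

## 5 Conclusion

For the Lebesgue base measure and the activations (1), BP reaches a global optimum exponentially fast for every square-integrable target. From zero output parameters, it selects a ridgelet transform corrected by a finite measure, and that measure accounts for the whole effect of moving the hidden parameters.

Our constants depend on the dimension, and the finite-width statement is qualitative. For $k>m$, Theorem 4.2 shows that Hadamard's condition fails, and we do not know whether the flow always converges. Describing the trained parameters for activations that are not self-admissible also lies beyond the present argument.

## Appendix A. Optimization Problem in Hilbert Spaces

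The following path-length argument is standard; compare Polyak (1963), Oymak and Soltanolkotabi (2019), and Chatterjee (2022).

**Proposition A.1.** *Let $\theta_t$, $t\ge0$, be a $C^1$ curve in a Hilbert space, with arc length $s(t)$. Let $E(t)\ge0$ satisfy*

$$E'=-\|\dot\theta\|^2,\qquad\|\dot\theta\|\ge q(s)\sqrt{2E},$$

*where $q$ is positive, continuous and nonincreasing. Suppose that $\int_0^{s_*}q=\sqrt{2E(0)}$ for some finite $s_*$. Then*

$$s(t)\le s_*,\qquad E(t)\le e^{-2q(s_*)^2t}E(0),\qquad s(\infty)-s(t)\le\sqrt{2E(t)}/q(s_*).$$

*Proof.* If $E$ reaches zero, the curve is constant afterwards. While $E>0$,

$$\frac d{dt}\sqrt{2E}=-\frac{\|\dot\theta\|^2}{\sqrt{2E}}\le-q(s)\,\dot s .$$

Integration over $[0,t]$ gives $s(t)\le s_*$, so $q(s)\ge q(s_*)$ and $E'\le-2q(s_*)^2E$. Integration over $[t,\infty)$ gives the last claim. ∎

## Appendix B. Proofs

### B.1 Proposition 4.1

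By (5), $|R[\varphi]\circ\Phi-R[\varphi]\circ\Phi'|\lesssim\|\varphi\|\,|v-v'|$ pointwise, and likewise for $\nabla R[\varphi]$. In particular $\|R[\varphi]\circ\Phi\|\lesssim(1+\|v\|)\|\varphi\|$. Thus (6) defines $g_\theta$, and

$$\|g_\theta-g_{\theta'}\|\lesssim(1+\|v\|)\|c-c'\|+\|c'\|\,\|v-v'\|.$$

Write (7) as $\dot\theta=V(\theta)$. These bounds show that $V:X\to X$ is Lipschitz on bounded sets. They also show that $V$ is Lipschitz for the $L^2$ norm on any set where $\|\theta\|$ and $\|c\|_\infty$ are bounded.

Taylor's formula in (6), together with (5), shows that $\theta\mapsto g_\theta$ is differentiable on $X$. Along a curve,

$$\langle\dot g,\varphi\rangle=\int\big(\dot c\,R[\varphi]\circ\Phi+c\,\dot v\cdot(\nabla R[\varphi])\circ\Phi\big)\,dw. \tag{8}$$

Taking $\varphi=r_t$ along the local solution gives the energy identity.

Consequently $\|r_t\|$ is bounded and $\|\theta_t-\theta_0\|^2\le tL(\theta_0)$. Also,

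$$\|\dot c_t\|_\infty\lesssim\|r_t\|,\qquad\|\dot v_t\|_\infty\lesssim\|c_t\|_\infty\|r_t\|. \tag{9}$$

The solution is therefore bounded in $X$ on bounded time intervals, so it is global. ∎

### B.2 Theorem 4.2, Part 1

For a $C^2$ function $H$ on $\mathbb R^d$, put

$$H^\sharp(w)=\sup_{|z|\le1}\big(|H|+|\nabla H|+|\nabla^2H|\big)(w+z).$$

For an integer $j\ge0$ and $y\in\mathbb R^d$, let $T=(j,y)$ denote the map $Tw=2^jw+y$. Put $\langle T\rangle=2^j+|y|$ and $\int dT=\sum_j\int dy$. Then $\langle T'T\rangle\le\langle T'\rangle\langle T\rangle$. For fixed $T$, the map $T'\mapsto T'T$ is injective and preserves measure. The positive operator

$$\mathcal QH(w)=\int\langle T\rangle^{-d-1}H(Tw)\,dT$$

is bounded on $L^q$ for $1\le q\le\infty$, by Minkowski's inequality.

The first lemma compares the spectra of different activations. Its proof adapts the maximal function method of Fefferman and Stein (1972) and Strömberg and Torchinsky (1989).

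**Lemma B.1.** *Let $h_1,h_2$ be real Schwartz functions with $\int h_1\ne0$, and let $H_i=R_{D^kh_i}[\varphi]$. Then*

$$(H_2^\sharp)^{1/2}\le C\,\mathcal Q\big(|H_1|^{1/2}\big),$$

*with $C$ independent of $\varphi\in L^2(\Omega)$. In particular, $\|H_2^\sharp\|_q\le C'\|H_1\|_q$ for $1\le q\le\infty$.*

*Proof.* Choose $\zeta_0>0$ such that $\widehat h_1$ has no zero in $[-\zeta_0,\zeta_0]$. Take a standard smooth even dyadic partition $1=\sum_{j\ge0}\chi_j$, with $\chi_j$ supported in $|\zeta|\le2^j\zeta_0$, and also in $|\zeta|\ge2^{j-2}\zeta_0$ when $j\ge1$. Define

$$\widehat\eta_j(\zeta)=\chi_j(\zeta)\,\widehat h_2(\zeta)/\widehat h_1(2^{-j}\zeta).$$

Every Schwartz seminorm of $\eta_j$ decays faster than any power of $2^{-j}$. By homogeneity of $s_k$, we have $H_2=\sum_jP_j$, with uniform convergence of all derivatives, where

$$P_j(a,b)=2^{j(k+1)}\int\eta_j(s)\,H_1\big(2^j(a,b+s)\big)\,ds .$$

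The function $P_j$ is an absolutely convergent superposition of the waves $e^{i\zeta(a\cdot x-b)}$ with $x\in\Omega$ and $|\zeta|\le2^j\zeta_0$. Choose a Schwartz function $\Gamma$ on $\mathbb R^d$ with $\widehat\Gamma=1$ on a sufficiently large ball, and put $\Gamma_j=2^{jd}\Gamma(2^j\cdot)$. Then $P_j=\Gamma_j*P_j$, so

$$P_j^\sharp\le\Gamma_j^\sharp*|P_j|,\qquad \Gamma_j^\sharp(y)\lesssim2^{j(d+2)}(1+|y|)^{-2d-2}.$$

Insert the formula for $P_j$, and absorb the powers of $2^j$ and of $1+|s|$ into the decay of $\eta_j$. This gives

$$H_2^\sharp(w)\le C\int\langle T'\rangle^{-2d-2}|H_1(T'w)|\,dT'. \tag{10}$$

Let $P(w)=\sup_T\langle T\rangle^{-2d-2}|H_1(Tw)|$, which is finite by (5). Apply (10) at $Tw$ and substitute $T''=T'T$:

$$\langle T\rangle^{-2d-2}H_2^\sharp(Tw)\le C\int\langle T''\rangle^{-2d-2}|H_1(T''w)|\,dT''\le CP(w)^{1/2}\,\mathcal Q(|H_1|^{1/2})(w).$$

Taking $h_2=h_1$ and the supremum over $T$ yields $P^{1/2}\le C\mathcal Q(|H_1|^{1/2})$. Taking a general $h_2$ and $T=\mathrm{id}$ now proves the lemma. ∎

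Fix $\varphi\in L^2(\Omega)$ with $\|\varphi\|=1$. Let $G$ be the standard Gaussian density, and put

$$u=R[\varphi],\qquad U=R_{D^kG}[\varphi],\qquad J(\tau)=\int\min(|U|,\tau)^2\,dw .$$

For $\Lambda\ge1$, the Gaussian of variance $\Lambda^2$ is the convolution of those of variances $1$ and $\Lambda^2-1$. Homogeneity of $s_k$ therefore gives

$$U(a,b)=\Lambda^{k+1}\,\mathbb E\,U\big(\Lambda a,\ \Lambda b+\sqrt{\Lambda^2-1}\,Z\big),\qquad Z\sim N(0,1). \tag{11}$$

We bound $J$ from above in terms of the displaced spectrum, and then from below uniformly in $\varphi$.

**Lemma B.2.** *Let $\ell,\tau>0$, $\|v\|\le\ell$ and $\Phi=\mathrm{id}+v$. Then $J(\tau)\lesssim\|u\circ\Phi\|^2+\tau^2\ell^2$.*

*Proof.* For $t>0$ define

$$K_t(H)=\inf\big\{\|F_1\|_1+t\|F_2\|_4\ :\ F_1,F_2\ge0,\ |H|^{1/2}\le F_1+F_2\big\}.$$

This is finite for $H\in L^2$. By Lemma B.1, the four numbers $K_t(u)$, $K_t(u^\sharp)$, $K_t(U)$ and $K_t(U^\sharp)$ are comparable, uniformly in $t$.

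Let $\Lambda\ge2$. On $[i,i+1]$, the density of $\sqrt{\Lambda^2-1}\,Z$ is at most $C\Lambda^{-1}(1+|i|/\Lambda)^{-4}$. By (11) and subadditivity of the square root,

$$|U(w)|^{1/2}\lesssim\Lambda^{k/2}\sum_{i\in\mathbb Z}(1+|i|/\Lambda)^{-2}\,U^\sharp\big(\Lambda w+(0,i)\big)^{1/2}.$$

The positive operator applied here to $(U^\sharp)^{1/2}$ has norm $O(\Lambda^{k/2+1-d/q})$ on $L^q$. Using $q=1$ and $q=4$, we obtain

$$K_t(u)\lesssim\Lambda^{k/2-m}K_{\Lambda^{3d/4}t}(u).$$

Since $k<2m$, a large fixed $\Lambda$ provides a constant $B$ such that

$$K_t(u)\le\tfrac14K_{Bt}(u)\qquad\text{for all }t>0. \tag{12}$$

Fix $\delta\in(0,1]$ so small that $\delta^{1/2}K_t(u^\sharp)\le\frac14K_t(u)$ for all $t$. Let $E=\{|v|>\delta\}$ and $t=(\ell/\delta)^{3/2}$. Then $|E|^{3/4}\le t$, and Hölder's inequality gives $\int_E|u|^{1/2}\le K_t(u)$. Pointwise,

$$|u|^{1/2}\le1_E|u|^{1/2}+\delta^{1/2}(u^\sharp)^{1/2}+|u\circ\Phi|^{1/2}.$$

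Hence

$$K_{Bt}(u)\le K_t(u)+\tfrac14K_{Bt}(u)+Bt\,\|u\circ\Phi\|^{1/2}.$$

By (12), the first two terms can be absorbed on the left. Thus $K_{Bt}(U)\lesssim t\,\|u\circ\Phi\|^{1/2}$.

If $|U|^{1/2}\le F_1+F_2$, then $\min(|U|,\tau)^2\le8\tau^{3/2}F_1+8F_2^4$. Nearly optimal choices of $F_1,F_2$ give

$$J(\tau)\lesssim(\tau\ell)^{3/2}\|u\circ\Phi\|^{1/2}+\|u\circ\Phi\|^2 .$$

Young's inequality finishes the proof. ∎

The condition $k\le m$ enters in the next lemma. For $m=k=1$, it is akin to the weak-type formulas for the total variation of Brezis et al. (2024).

**Lemma B.3.** *For $\Lambda\ge1$ and $\tau=\Lambda^{-k-1}$, we have $J(\tau)\gtrsim\Lambda^{-\alpha}$.*

*Proof.* **Step 1.** We show that for every $s>0$,

$$\int_{s\le|a|<2s}(|U|-\tau)_+\,dw\lesssim J(\tau)/\tau. \tag{13}$$

Write $w=(A\omega,Ay)$ with $A>0$, $|\omega|=1$ and $y\in\mathbb R$, so that $dw=A^m\,dA\,d\omega\,dy$. Put $W_A(\omega,y)=A^{k+1}U(A\omega,Ay)$ and $\tau'=2^{-k-1}\tau$. Define

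$$I(A)=\iint\big(|W_A|-\tau A^{k+1}\big)_+\,d\omega\,dy,\qquad n(A)=\iint1_{\{|U(A\omega,Ay)|>\tau'\}}\,d\omega\,dy .$$

By (11), $W_A$ is an average of translates in $y$ of $W_{2A}$. Jensen's inequality gives

$$I(A)\le\iint\big(|W_{2A}|-\tau A^{k+1}\big)_+\,d\omega\,dy\le I(2A)+\tau(2A)^{k+1}n(2A).$$

By (5), $I(A)=0$ for large $A$. Iterating and using $k\le m$, we find

$$A^{m-k}I(A)\le\tau\sum_{i\ge1}(2^iA)^{m+1}n(2^iA).$$

Integrate over $[s,2s]$ against $dA/A$. The left side becomes the integral in (13). The right side becomes

$$\tau\int_{2s}^\infty A^mn(A)\,dA\le\tau\,|\{|U|>\tau'\}|\le\tau J(\tau)/\tau'^2 .$$

This proves (13).

**Step 2.** Let $H(w)=U(w/\Lambda)\,1_{|a|\ge\Lambda}$. Then $\|H\|\lesssim\Lambda^{d/2}$. By (5), $|H|\lesssim2^{-i/2}$ on the shell $2^i\Lambda\le|a|<2^{i+1}\Lambda$. Split $|U|=\min(|U|,\tau)+(|U|-\tau)_+$ and apply (13) on each shell:

$$\int|UH|\,dw\lesssim\Lambda^{d/2}J(\tau)^{1/2}+J(\tau)/\tau. \tag{14}$$

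Next apply (4) with $\rho_1=D^kG$, $\rho_2=\rho_1(\cdot/\Lambda)$ and $s=\Lambda$. Here $\overline{\widehat\rho_1}\widehat\rho_2=\Lambda^{k+1}|\zeta|^{2k}e^{-(1+\Lambda^2)\zeta^2/2}$. Rescaling $\zeta$ gives

$$\int UH\,dw\ge\frac{\Lambda^{m-k}}{2\pi}\int|\widehat\varphi(\xi)|^2\int_{|\zeta|\le|\xi|}|\zeta|^{2k-m}e^{-\zeta^2}d\zeta\,d\xi\gtrsim\Lambda^{m-k}.$$

For the last inequality, note that $|\widehat\varphi|^2\le|\Omega|$ and $\int|\widehat\varphi|^2=(2\pi)^m$. So half of this integral comes from outside a fixed ball.

One of the two terms on the right of (14) is therefore at least a constant times $\Lambda^{m-k}$. In either case, $J(\tau)\gtrsim\Lambda^{m-2k-1}=\Lambda^{-\alpha}$. ∎

*Proof of part 1.* Since $2k+2=\alpha+d$, Lemmas B.2 and B.3 give

$$\Lambda^{-\alpha}\le C\big(\|u\circ\Phi\|^2+\Lambda^{-\alpha-d}\ell^2\big)\qquad\text{for all }\Lambda\ge1,$$

where we may take $C\ge1$. The choice $\Lambda^d=2C(1+\ell)^2$ yields $\|u\circ\Phi\|\gtrsim(1+\ell)^{-\alpha/d}$. ∎

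### B.3 Theorem 4.2, Part 2

We construct a spectrum that nearly vanishes close to every point of a large box.

Translating $\Omega$ shears the parameter space. This preserves $dw$ and changes $\|v\|$ by a bounded factor. So we may assume that $\Omega\supset\{|x|\le s\}$ for some $s>0$. Let $\chi(y)=e^{-1/(s^2-y^2)}1_{|y|<s}$. It satisfies $|\chi^{(i)}|\le C_{i,\delta}\,\chi^{1-\delta}$ for $0<\delta<1$.

Fix an integer $J\ge1$ and then a large integer $n$. Constants may depend on both, and $N$ will tend to infinity. Define $\varphi$ by $\widehat\varphi(\xi)=\Psi(|\xi|)$, where

$$\Psi(\xi)=\sum_{j=1}^J3^jN^{-jk}\big(\widehat\chi(\xi-N^j)+\widehat\chi(\xi+N^j)\big).$$

The function $\Psi$ is even and entire of exponential type $s$. By the Paley–Wiener theorem, $\varphi$ is supported in $\{|x|\le s\}$. The rapid decay of $\widehat\chi$ gives $\|\varphi\|^2\asymp N^{-\alpha}$ and $\int|\widehat\varphi|^2|\xi|^\alpha d\xi\lesssim1$. It also gives $\widehat\varphi=O(N^{-n})$ on $|\xi|\le N/2$.

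Put $u=R[\varphi]$ and $A_*=N^{J+2}$. Formula (4) yields

$$\int_{|a|\ge A_*}u^2\,dw\lesssim A_*^{-\alpha},\qquad\int_{|a|\le1}u^2\,dw\lesssim N^{-2n}. \tag{15}$$

By (3),

$$A^{k+1}u(A\omega,Ay)=\frac1{2\pi}\int\Psi(\xi)\,\overline{s_k(\xi)\widehat\psi(\xi/A)}\,e^{i\xi y}d\xi .$$

For $|\xi-N^j|\le N^j/2$, the $i$-th derivative of $N^{-jk}s_k(\xi)\widehat\psi(\xi/A)$ is $O(N^{-ji})$, uniformly in $A$. Expand this function at $N^j$ to order $n-1$. On the whole line, the remainder is $O(N^{-n}(1+|\xi-N^j|)^{n+k})$, so it contributes $O(N^{-n})$ in both $L^2(dy)$ and $L^\infty(dy)$.

The terms of order $i\ge1$ are supported in $|y|\le s$, and their size is $O(N^{-1}|\chi^{(i)}|)=O(N^{-1/2}\chi+N^{-n})$. Hence

$$A^{k+1}u(A\omega,Ay)=\chi(y)\big(P_A(y)+O(N^{-1/2})\big)+O(N^{-n}), \tag{16}$$

where the last error is bounded in both norms, and

$$P_A(y)=\sum_{j=1}^J\operatorname{Re}\big(z_je^{iN^jy}\big),\qquad|z_j|=2\cdot3^j\,|\widehat\psi(N^j/A)| .$$

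Suppose that $N^{i+1}\le A\le N^{i+2}$ with $1\le i\le J$. For large $N$, we have $|z_i|-\sum_{j<i}|z_j|\ge2|\widehat\psi(0)|$. Start from any $y$. For $j=i,\dots,J$ in turn, shift $y$ by at most $2\pi N^{-j}$ so as to maximize the $j$-th term. Each shift changes the terms of lower index by $O(1/N)$. We reach a point within $4\pi N^{-i}$ of $y$ where $P_A\ge|\widehat\psi(0)|$. In the same way, we reach one where $P_A\le-|\widehat\psi(0)|$.

By (16) and continuity, $|u|\lesssim N^{-n}$ somewhere between these two points. The corresponding change in $b$ is at most $4\pi N^2$. If $|a|<N^2$, we first move $a$ to the sphere of radius $N^2$. Thus every $w$ with $|a|\le A_*$ lies within $O(N^2)$ of a point where $|u|\lesssim N^{-n}$. By continuity, this point can be selected measurably from a countable dense set.

Move each neuron in $\{|a|\le A_*,\ |b|\le sA_*\}$ to such a point, and leave the others fixed. Then $\|v\|^2\lesssim A_*^dN^4$. The moved neurons contribute $O(A_*^dN^{-2n})$ to $\|u\circ\Phi\|^2$. The unmoved neurons with $1\le|a|\le A_*$ have $|y|>s$, so by (16) they contribute $O(N^{-2n}\int_1^\infty A^{-\alpha-1}dA)$. The rest are covered by (15).

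For $n$ large, we conclude that

$$\kappa\big(CN^{(J+2)d/2+2}\big)\lesssim N^{-(J+1)\alpha/2}$$

for all large real $N$. Also $\kappa\le1$. Choosing $J$ large in terms of $\varepsilon$ proves the claim. ∎

### B.4 Theorem 4.3

Let $s(t)$ be the $L^2$ arc length of the flow, so that $\|v_t\|\le\|v_0\|+s(t)$. We have $\|r_t\|^2\ge2\mu_-L(\theta_t)$. By Theorem 4.2,

$$\|\dot\theta_t\|\ge\|R[r_t]\circ\Phi_t\|\ge\sqrt{\mu_-}\,\kappa_0\big(1+\|v_0\|+s(t)\big)^{-\beta}\sqrt{2L(\theta_t)} .$$

Since $\beta\le1$, the number $\ell_*$ is finite. Proposition A.1, with $s_*=\ell_*-\|v_0\|$, gives both estimates and convergence in $L^2$. As $\|r_t\|$ is integrable in time, (9) gives convergence in $L^\infty$. Finally, $g_{\theta_\infty}=f$ by continuity. ∎

### B.5 Theorem 4.4

Here constants may also depend on $f$. Given $u_t$, we solve the first two equations of (7) as an ordinary differential equation for every label $w$. This yields a representative of $\theta_t$ that is $C^1$ in $w$. Put

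$$F=\int_0^\infty r_t\,dt,\qquad M_T=\int_0^Tu_t^\sharp\,dt,\qquad M=M_\infty .$$

By Theorem 4.3 and Lemma B.1, $F\in L^2(\Omega)$ and $M\in L^2$. By (5), $M$ is Lipschitz and $M\lesssim(1+|a|)^{-1/2}$. Being Lipschitz and square integrable, $M$ tends to zero at infinity.

**Motion of One Neuron.** Suppose that $M_T(w)\le1/4$. While $|v_t|\le1$, we have $|\dot c_t|\le u_t^\sharp$ and $|\dot v_t|\le|c_t|u_t^\sharp$. A continuity argument gives

$$|c_t|\le M_T,\qquad|v_t|\le M_T^2\qquad(t\le T). \tag{17}$$

On $\{M\le1/4\}$, it follows that

$$|c_\infty-R[F]|\le\int_0^\infty|u_t\circ\Phi_t-u_t|\,dt\le M^3. \tag{18}$$

This proves part 3.

On the same set, differentiation in $w$ gives

$$|\nabla\dot c|\le u_t^\sharp(1+|\nabla v|),\qquad|\nabla\dot v|\le u_t^\sharp|\nabla c|+Mu_t^\sharp(1+|\nabla v|).$$

Another continuity argument yields $|\nabla c_t|\le2M$ and $|\nabla v_t|\le4M^2$. These derivatives converge uniformly as $t\to\infty$, because $\|u_t^\sharp\|_\infty$ is integrable in time. So $v_\infty$ is $C^1$ outside a ball.

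**The Measure $\nu$.** Choose a smooth cutoff $0\le\chi\le1$ with $|\nabla\chi|\le1$. Let it vanish near $\{M\ge1/4\}$ and equal one outside a closed ball $B$. Then $|\nabla(\chi v_\infty)|<1/2$, so $\widetilde\Phi=\mathrm{id}+\chi v_\infty$ is a diffeomorphism of $\mathbb R^d$. Its Jacobian lies between $2^{-d}$ and $2^d$. Define

$$e=c_\infty-\big(R[F]\circ\widetilde\Phi\big)\det\nabla\widetilde\Phi .$$

This function is bounded on $B$. Outside $B$, we have $R[F]^\sharp\le M$, $|v_\infty|\le M^2$ and $|\det\nabla\widetilde\Phi-1|\lesssim M^2$. With (18), these give $|e|\lesssim M^3$ there.

By change of variables, $\gamma_\infty=R[F]\,dw+\nu$, where

$$\nu=\widetilde\Phi_\#(e\,dw)+(\Phi_\infty)_\#(1_Bc_\infty\,dw)-\widetilde\Phi_\#(1_Bc_\infty\,dw).$$

The last two terms are finite and compactly supported. The displacement is bounded, $M^3\in L^{2/3}$, and $(1+|a|)^{1/2}M^3\lesssim M^2\in L^1$. This proves the claims about $\nu$ in part 2. Hölder continuity of $S[\nu]$ follows from $|\sigma(z)-\sigma(z')|\lesssim|z-z'|^{1/2}$.

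**Reconstruction and Uniqueness.** For $\varphi\in L^2(\Omega)$, formula (6) and the same change of variables give

$$\langle f,\varphi\rangle=\int R[\varphi]R[F]\,dw+\int R[\varphi]\,d\nu=\langle F+S[\nu],\varphi\rangle .$$

Hence $F=f-S[\nu]$ on $\Omega$.

Suppose that $R[\varphi]\in L^1$ for some $\varphi$ with $\|\varphi\|=1$. Then $U\in L^1$ by Lemma B.1, and so $J(\tau)\le\tau\int\min(|U|,\tau)\,dw=o(\tau)$ as $\tau\to0$. But Lemma B.3 gives $J(\tau)\gtrsim\tau^{\alpha/(k+1)}\ge\tau$ for $\tau\le1$. Thus no nonzero spectrum is integrable. This completes part 1 and proves that the pair $(F,\nu)$ is unique. ∎

### B.6 Theorem 4.5

Constants are again independent of $f$. Put $u=R[f]$ and $Y(T)=\int_0^T\|u_t^\sharp\|_6\,dt$. The definition of $H^\sharp$ implies $\|H^\sharp\|_\infty\lesssim\|H^\sharp\|_6$. So (17) holds for every $w$ as long as $Y(T)$ is below a fixed constant.

In that case, (7), (8) and the isometry of $R$ give, for $t\le T$,

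$$|\langle\dot r_t+r_t,\varphi\rangle|\le3\int M_T^2\,u_t^\sharp\,R[\varphi]^\sharp\,dw\lesssim Y(T)^2\,\|u_t^\sharp\|_6\,\|\varphi\| .$$

By Duhamel's formula, $\int_0^T\|r_t-e^{-t}f\|\,dt\lesssim Y(T)^3$. Lemma B.1 and (5) then give $Y(T)\lesssim\eta+Y(T)^3$. If $\eta_0$ is small, continuity in $T$ yields $Y(\infty)\lesssim\eta$.

Put

$$N=M+u^\sharp,\qquad E=N^3+\int_0^\infty R[r_t-e^{-t}f]^\sharp\,dt .$$

Then $\|N\|_6+\|N\|_\infty\lesssim\eta$ and $\|E\|\lesssim\eta^3$. By (17), pointwise in $w$,

$$\int_0^\infty|u_t\circ\Phi_t-e^{-t}u|\,dt\le E,\qquad\int_0^\infty|(\nabla u_t)\circ\Phi_t-e^{-t}\nabla u|\,dt\le E .$$

Integrating (7), we obtain

$$|c_t-(1-e^{-t})u|\le E,\qquad\big|v_t-\tfrac12(1-e^{-t})^2\,u\nabla u\big|\le NE. \tag{19}$$

Letting $t\to\infty$ proves the first two estimates.

Taylor's formula, (17) and (19) also give

$$c_\infty-R[F]=\int_0^\infty(u_t\circ\Phi_t-u_t)\,dt=\tfrac16u|\nabla u|^2+O(N^2E),$$

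$$c_\infty\,(u\circ\Phi_\infty-u)=\tfrac12u^2|\nabla u|^2+O(N^3E).$$

Since $S[\nu]=f-F$ on $\Omega$, formula (6) yields

$$\langle S[\nu],f\rangle=\int(c_\infty-R[F])\,u\,dw+\int c_\infty\,(u\circ\Phi_\infty-u)\,dw .$$

The third estimate follows from $\int N^3E\le\|N\|_6^3\|E\|\lesssim\eta^6$. ∎

### B.7 Corollary 4.6

Define $\theta^n_t(w)=(w_j(t)-w,\ c_j(t))$ on the $j$-th cell, and $\theta_t^n=0$ outside $Q_n$. Then

$$g_{\theta^n_t}=g^n,\qquad\dot\theta^n=1_{Q_n}V(\theta^n),\qquad\|\theta_0^n\|^2\le h_n^2|Q_n|\to0 .$$

Fix $T$. As in B.1, $\|\theta_t^n\|$ and $\|c^n_t\|_\infty$ are bounded on $[0,T]$, uniformly in $n$. So $V$ is Lipschitz for the $L^2$ norm on a set containing all these trajectories and the flow $\theta_t$ started at zero. Grönwall's inequality gives

$$\sup_{t\le T}\|\theta_t^n-\theta_t\|\le C_{T,f}\Big(\|\theta_0^n\|+\int_0^T\|1_{Q_n^c}V(\theta_t)\|\,dt\Big).$$

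The right side tends to zero by dominated convergence.

Hence $L_n(T)\to L(\theta_T)$. Each $L_n$ is nonincreasing and $L(\theta_T)\to0$ as $T\to\infty$, which proves the first claim. The functional $\theta\mapsto\int c\,(h\circ\Phi)\,dw$ is continuous for the $L^2$ norm. The second claim therefore follows from Theorems 4.3 and 4.4. ∎
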